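# Tightness Thresholds for Bilinear Semidefinite and Low-Rank Relaxations of Block Bi-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block bi-clustering can be relaxed to the maximization of a bilinear function over two semidefinite sets, or over two sets of nonnegative factorizations. We determine when these non-convex relaxations are exact, for an $n\times m$ matrix with unit Gaussian noise and up to $K$ balanced clusters on each side. The true partitions are the unique global maximizer of the semidefinite relaxation once the squared separation exceeds a constant times $\sqrt{K\ell}+\ell$, where $\ell=\log(n+m)$. The order $\sqrt K$ is necessary, and for large $K$ so is the logarithm. For square matrices this threshold lies polynomially below the conjectured computational barrier $\min(K,\sqrt n)$. The nonnegative factorization is polynomially stronger still: at every admissible rank, it is exact at the information-theoretic separation. We also prove that alternating maximization converges geometrically from an explicit basin and terminates at the true partitions.

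## 1 Introduction

Bi-clustering groups the rows and the columns of a data matrix at the same time, and goes back to Hartigan (1972). Its appeal is that each partition should help to find the other. Once the columns are grouped, a row is described by a few averages, and most of its noise disappears.

The size of this gain is known for exhaustive search. Consider an $n\times n$ matrix with unit noise and $K$ clusters on each side. Let $\Delta^2$ be the smallest squared distance between cluster means, and ignore logarithms. Even et al. (2025) showed that least squares over all pairs of partitions succeeds when $\Delta^2\gtrsim1+K/\sqrt n$. Known efficient methods need $\Delta^2\gtrsim\min(K,\sqrt n)$, and the same authors gave low-degree evidence that this is unavoidable. Estimation of the mean matrix has a similar gap (Gao et al., 2016; Luo & Gao, 2024).

For one-sided clustering, the semidefinite programming (SDP) relaxation of Peng & Wei (2007) is well understood (Fei & Chen, 2018; Giraud & Verzelen, 2019; Chen & Yang, 2021). Its nonnegative low-rank form (Kulis et al., 2007) was analyzed by Zhuang et al. (2024) in a regime where the SDP is already exact. Convex relaxations for disjoint bicliques appear in Ames (2014) and Sudoso (2024).

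Anonymous (n.d.) proposed a joint relaxation, in which two Peng–Wei matrices are coupled through a bilinear objective. That work also gives a nonnegative low-rank variant and an alternating algorithm, with an $O(1/\sqrt n)$ error bound for a fixed number of clusters. It leaves open how much of the gain from joint clustering survives the relaxation. The difficulty is that both matrices can adapt to the noise together. Duality gives no certificate of global optimality, and spectral bounds on the noise stop at $\Delta^2\asymp K$.

In this work, we answer this question for both relaxations. Our contributions are the following.

- We prove that the bilinear SDP is exact when $\Delta^2\gtrsim\sqrt{K\ell}+\ell$, for every aspect ratio and any number of clusters. The block values need no rank or incoherence condition.
- We prove that it fails when the squared distances are $\lesssim\sqrt K$. For $K\ge n^{2/3+\delta}$, it fails up to $\sqrt{K\log n}$, which identifies the threshold within a constant factor.
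- We prove that the nonnegative low-rank relaxation, at every rank, is exact at the order of separation needed by an oracle that knows the other partition.
- We prove geometric convergence and finite termination of the alternating algorithm from an explicit basin.

Section 2 describes the model and the relaxations, and Section 3 the algorithm. Section 4 states the results, and Section 5 compares the thresholds. The proofs are in the appendices.

## 2 Relaxations of the bi-clustering problem

### 2.1 Model

We observe $X=M+N\in\mathbb R^{n\times m}$, where the $N_{ij}\sim\mathcal N(0,\sigma^2)$ are independent. The rows form $K_R\ge2$ clusters of sizes $n_k$, and the columns form $K_C\ge2$ clusters of sizes $m_l$. The matrix $M$ is constant on each block. We write $i\sim i'$ for indices in the same cluster, and set
$$K:=\max(K_R,K_C),\qquad \ell:=\log(n+m).$$
Unless stated otherwise, the clusters are balanced: $n_{\max}\le\beta n_{\min}$ and $m_{\max}\le\beta m_{\min}$. Constants $C,c>0$ depend only on $\beta$ and may change from line to line. The separations are the Euclidean distances
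$$\Delta_r:=\min_{i\not\sim i'}\|M_{i\cdot}-M_{i'\cdot}\|_2,\qquad \Delta_c:=\min_{j\not\sim j'}\|M_{\cdot j}-M_{\cdot j'}\|_2 .$$

The row membership matrix has $U^\star_{ii'}=1/n_k$ if $i$ and $i'$ both lie in cluster $k$, and $U^\star_{ii'}=0$ otherwise. The column membership matrix $V^\star$ is defined likewise. Both are orthogonal projections, and $U^\star M=MV^\star=M$.

We write $\|\cdot\|$ for the operator norm. The sum and the maximum of the absolute entries are $|\cdot|_1$ and $|\cdot|_\infty$.

### 2.2 SDP relaxation

Let
$$\mathbb S_U:=\{U\in\mathbb R^{n\times n}: U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1,\ \operatorname{Tr}U=K_R\},$$
and define $\mathbb S_V$ in the same way with $m$ and $K_C$. The relaxation of Anonymous (n.d.) is
$$\max_{U\in\mathbb S_U,\ V\in\mathbb S_V}F(U,V),\qquad F(U,V):=\operatorname{Tr}(X^\top UXV).\tag{1}$$
We call a relaxation *tight* if $(U^\star,V^\star)$ is its unique global maximizer.

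Feasible matrices are symmetric and doubly stochastic, so $0\preceq U\preceq I$ and $0\preceq V\preceq I$. We measure errors by the noiseless loss and the misplaced masses,
$$L(U,V):=\|M\|_{\mathsf F}^2-\operatorname{Tr}(M^\top UMV),\qquad s:=\sum_{i\not\sim i'}U_{ii'},\qquad t:=\sum_{j\not\sim j'}V_{jj'}.$$
Put
$$L_r(U):=L(U,V^\star)=\tfrac12\sum_{i,i'}U_{ii'}\|M_{i\cdot}-M_{i'\cdot}\|_2^2,\qquad L_c(V):=L(U^\star,V).$$
Since $L-L_r=\operatorname{Tr}(M^\top UM(I-V))\ge0$, and likewise for the columns,
$$L\ge L_r\ge\tfrac12\Delta_r^2s,\qquad L\ge L_c\ge\tfrac12\Delta_c^2t.\tag{2}$$

### 2.3 Low-rank relaxation

For $r_U\ge K_R$, let $\mathbb D_U$ consist of the matrices $U\in\mathbb S_U$ of the form $Y^\top Y$ with $Y\in\mathbb R^{r_U\times n}$ and $Y\ge0$. Define $\mathbb D_V$ likewise for $r_V\ge K_C$. The second relaxation is
$$\max_{U\in\mathbb D_U,\ V\in\mathbb D_V}F(U,V).\tag{3}$$
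We put no upper bound on $r_U$ or $r_V$.

## 3 Algorithm: alternating maximization

The algorithm of Anonymous (n.d.) applies to either pair of feasible sets.

> **Algorithm 1.** Choose $V_0$, for example $V_0=I$. For $p=1,2,\dots$:
>
> (a) let $U_p$ maximize $F(\cdot,V_{p-1})$ over the feasible $U$;
>
> (b) let $V_p$ maximize $F(U_p,\cdot)$ over the feasible $V$.

We assume that each step is solved exactly. For (1), each step is a convex SDP. For (3), the steps are themselves non-convex in the factors.

## 4 Theoretical properties

We obtain tightness from a stronger property, which says that the noise changes the whole landscape only by a small factor:
$$\tfrac89L(U,V)\le F(U^\star,V^\star)-F(U,V)\le\tfrac{10}9L(U,V)\qquad\text{for all feasible }(U,V).\tag{4}$$

### 4.1 Analysis of the SDP relaxation

**Theorem 1.** *Suppose that*
$$\min(\Delta_r^2,\Delta_c^2)\ge C\sigma^2\big(\sqrt{K\ell}+\ell\big).$$
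*Then, with probability at least $1-C(n+m)^{-2}$, property (4) holds on $\mathbb S_U\times\mathbb S_V$ and relaxation (1) is tight.*

*Proof.* See Appendix B. □

The next result shows that the term $\sqrt K$ is a real feature of the relaxation. Let $\bar\Delta_r:=\max_{i,i'}\|M_{i\cdot}-M_{i'\cdot}\|_2$.

**Theorem 2.** *Let $K_R=K_C=K$ with $\log^2n\le K\le n/2$. Let $h$ be either*

*(a) $h=\sqrt K$, or*

*(b) $h=\sqrt{K\log n}$, provided that $K\ge n^{2/3+\delta}$ for a fixed $\delta>0$.*

*There is a constant $c>0$, absolute in (a) and depending only on $\delta$ in (b), with the following property. If $\bar\Delta_r^2\le c\sigma^2h$, then with probability tending to one as $n\to\infty$, some $U\in\mathbb S_U$ satisfies*
$$F(U,V^\star)\ge F(U^\star,V^\star)+c\sigma^2nh.$$
*In particular, relaxation (1) is not tight.*

*Proof.* See Appendix C. □

**Remark 1.** Take $n=m$ and suppose that all distances between row means and between column means are comparable. Theorems 1 and 2 then locate the threshold within a factor $O(\sqrt{\log n})$, and within a constant factor in case (b). The failure in Theorem 2 occurs with $V$ fixed at $V^\star$. Up to these factors, relaxation (1) therefore loses nothing by having to find the column partition.

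### 4.2 Analysis of the low-rank relaxation

Relaxation (3) was introduced to save computation. It also removes the obstruction in Theorem 2.

**Theorem 3.** *Suppose that*
$$\Delta_r^2\ge C\sigma^2\Big(\ell+\sqrt{\frac{K_RK_C\,\ell}{n}}\Big),\qquad \Delta_c^2\ge C\sigma^2\Big(\ell+\sqrt{\frac{K_RK_C\,\ell}{m}}\Big).$$
*Then, with probability at least $1-C(n+m)^{-2}$, property (4) holds on $\mathbb D_U\times\mathbb D_V$ and relaxation (3) is tight, simultaneously for all $r_U\ge K_R$ and $r_V\ge K_C$.*

*Proof.* See Appendix D. □

**Remark 2.** An oracle that knows the column partition faces a mixture of $K_R$ Gaussians with $n$ points in dimension $K_C$. The minimax threshold for exact recovery in that problem has order $\sigma^2(\log n+\sqrt{K_RK_C\log n/n})$ (Chen & Yang, 2021; Even et al., 2024). When $\log n\asymp\log m$, Theorem 3 matches the oracle thresholds on both sides at once.

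**Remark 3.** If $K_C=m$, then $V=I$ is forced, $t=0$, and the proof does not use the condition on $\Delta_c$. Thus nonnegative low-rank $K$-means is tight at $\Delta_r^2\ge C\sigma^2(\ell+\sqrt{K_Rm\ell/n})$, for any number of clusters.

The same noise bounds control the estimation of $M$.

**Corollary 1.** *Assume neither separation nor balance. With probability at least $1-C(n+m)^{-2}$, every global maximizer satisfies*
$$\|UXV-M\|_{\mathsf F}^2\le C\sigma^2\cdot\begin{cases}K_RK_C+(n+m)(\sqrt{K\ell}+\ell)&\text{for (1)},\\ K_RK_C+(n+m)\ell&\text{for (3)}.\end{cases}$$

*Proof.* See Appendix D. □

The second bound is the minimax rate of Gao et al. (2016), with $\ell$ in place of $\log K_R$ and $\log K_C$.

### 4.3 Analysis of the $p$-step error

The basin of attraction is governed by
$$\Gamma:=\min\frac{\|M_{i\cdot}-M_{i'\cdot}\|_2^2\ \|M_{\cdot j}-M_{\cdot j'}\|_2^2}{(M_{ij}-M_{ij'}-M_{i'j}+M_{i'j'})^2}.$$
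The minimum runs over the indices with a nonzero denominator, and $\Gamma=\infty$ if there are none.

**Theorem 4.** *Suppose that $\Delta_r,\Delta_c>0$ and that (4) holds on the feasible sets used in Algorithm 1. If $L_r(U_1)\le\Gamma/2$, then*
$$L_c(V_p)\le\tfrac12L_r(U_p),\qquad L_r(U_{p+1})\le\tfrac12L_c(V_p)\qquad\text{for all }p\ge1.$$
*Moreover, $(U_p,V_p)=(U^\star,V^\star)$ for all $p\ge C\log\big(2+\|M\|_{\mathsf F}|X|_\infty/(\Delta_r\Delta_c)\big)$.*

*The hypothesis on $U_1$ holds if $V_0$ is feasible and $L_c(V_0)\le\Gamma/2$. For $V_0=I$, it holds with probability at least $1-C(n+m)^{-2}-2e^{-n}$ provided that*
$$\Gamma\ge C\sigma^2\big(K_R(n+\sqrt{nm})+n\ell\big).\tag{5}$$

*Proof.* See Appendix E. □

**Remark 4.** Fix the block values and the noise level, and let $n\asymp m$. Then $\Delta_r^2\asymp\Delta_c^2\asymp n$ and $\Gamma\gtrsim n^2$, so Theorems 1, 3 and 4 apply for large $n$. The error that Anonymous (n.d.) bounds by $O(1/\sqrt n)$ becomes exactly zero with high probability.

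## 5 Comparison and an example

### 5.1 Comparison with other methods

Table 1 takes $n=m$, $K_R=K_C=K$ and $\sigma=1$, and omits logarithms.

*Table 1: Squared separation for exact recovery.*

| Method | General $K$ | $K=\sqrt n$ | Source |
|---|---|---|---|
| Best known efficient methods | $\min(K,\sqrt n)$ | $n^{1/2}$ | Even et al. (2025) |
| SDP relaxation (1) | $\sqrt K$ | $n^{1/4}$ | Theorems 1 and 2 |
| Low-rank relaxation (3), any rank | $1+K/\sqrt n$ | $1$ | Theorem 3 |
| Exhaustive least squares | $1+K/\sqrt n$ | $1$ | Even et al. (2025) |

The two middle rows concern global maximizers. We do not claim that these can be found efficiently below the threshold in the first row, and the low-degree bound of Even et al. (2025) suggests that they cannot.

### 5.2 Hadamard blocks

Take clusters of equal sizes and block values $\frac12+\lambda H_{kl}$, where $H$ is a $K\times K$ Hadamard matrix. Then $\Delta_r^2=2m\lambda^2$, $\Delta_c^2=2n\lambda^2$, $L_c=\Delta_c^2t/2$ and $\Gamma\ge m\Delta_c^2/8$.

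Under the condition of Theorem 1, Algorithm 1 therefore reaches the global maximizer from every feasible $V_0$ with $t\le m/8$, even one that depends on the data. If $m\ge nK$, that condition also implies (5), after enlarging its constant. For such matrices, alternating SDP from $V_0=I$ solves the non-convex problem (1) down to its tightness threshold, up to logarithms.

## 6 Conclusion

The bilinear SDP is exact at squared separation of order $\sqrt K$, up to logarithms, and its nonnegative factorization is exact at the information-theoretic order. In both cases, alternating maximization finishes the job from a coarse start.

Two questions about (1) remain open. Our bounds differ by a factor $\sqrt{\log n}$ when $K\le n^{2/3}$. We also do not claim that Theorem 1 is sharp when $K_R$ and $K_C$ have different orders.

## References

B. Ames. Guaranteed clustering and biclustering via semidefinite programming. *Math. Program.*, 147, 2014.

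Anonymous. Efficient block bi-clustering by alternating semidefinite programming relaxation. Manuscript under review, n.d.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory*, 67, 2021.

M. Cohen, J. Nelson, and D. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. In *COLT*, 2024.

B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

Y. Fei and Y. Chen. Hidden integrality of SDP relaxations for sub-Gaussian mixture models. In *COLT*, 2018.

C. Gao, Y. Lu, Z. Ma, and H. Zhou. Optimal estimation and completion of matrices with biclustering structures. *J. Mach. Learn. Res.*, 17, 2016.

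C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.*, 1, 2019.

J. Hartigan. Direct clustering of a data matrix. *J. Amer. Statist. Assoc.*, 67, 1972.

R. Krauthgamer, B. Nadler, and D. Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? *Ann. Statist.*, 43, 2015.

B. Kulis, A. Surendran, and J. Platt. Fast low-rank semidefinite programming for embedding and clustering. In *AISTATS*, 2007.

Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 52, 2024.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18, 2007.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

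M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

A. Sudoso. A semidefinite programming-based branch-and-cut algorithm for biclustering. *INFORMS J. Comput.*, 2024.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Zhuang, X. Chen, Y. Yang, and R. Zhang. Statistically optimal K-means clustering via nonnegative low-rank semidefinite programming. In *ICLR*, 2024.

## A Preliminary lemmas

By rescaling, we take $\sigma=1$ in all proofs. Besides standard tail and norm bounds (Vershynin, 2018), we use four published results.

**(T1) Hanson–Wright inequality** (Rudelson & Vershynin, 2013). Let $Q(A,B):=\operatorname{Tr}(N^\top ANB)-\operatorname{Tr}A\operatorname{Tr}B$. For fixed square matrices $A,B$ and $u>0$, with probability at least $1-2e^{-u}$,
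$$|Q(A,B)|\le C\big(\sqrt u\,\|A\|_{\mathsf F}\|B\|_{\mathsf F}+u\|A\|\|B\|\big).$$

**(T2) Sparsification** (Cohen et al., 2016, extending Batson et al., 2012). Let $\Sigma=\sum_h z_hz_h^\top\preceq I$ have trace at most $d$, where $d\ge1$, and let $0<\theta<1$. There are weights $\gamma_h\ge0$, at most $Cd/\theta^2$ of them nonzero, such that $\|\Sigma-\sum_h\gamma_hz_hz_h^\top\|\le\theta$.

**(T3) Majorizing measures** (Talagrand, 2014). Let $\mathcal T$ be a bounded subset of a Euclidean space, and let $g$ be a standard Gaussian vector. There are successively finer partitions $\mathcal P_k$ of $\mathcal T$, with $|\mathcal P_k|\le2^{2^k}$, such that
$$\sup_{T\in\mathcal T}\sum_{k\ge0}2^{k/2}d_k(T)\le C\,\mathbb E\sup_{T\in\mathcal T}\langle g,T\rangle.$$
Here $d_k(T)$ is the diameter of the cell of $\mathcal P_k$ that contains $T$.

**(T4) Paving** (Marcus et al., 2015, Corollary 1.5). Suppose that $\sum_h z_hz_h^\top\preceq I$ and that $\|z_h\|_2^2\le1/q$ for an integer $q\ge1$. Then the vectors can be split into $q$ groups, each with $\|\sum z_hz_h^\top\|\le4/q$. The published statement assumes that the total is $I$, which we can arrange by adding short vectors.

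For feasible $U$ and $V$, put
$$A:=U-U^\star,\qquad P:=I-U^\star,\qquad S:=PUP,\qquad \rho(Z):=Z-PZP=ZU^\star+U^\star ZP.$$
Then $A=\rho(A)+S$. Define $B$, $P'$, $T$ and $\rho'$ in the same way from $V$, so that $B=\rho'(B)+T$. Since $A$ and $B$ have trace zero,
$$F(U,V)-F(U^\star,V^\star)=-L(U,V)+2\langle N,UMV-M\rangle+R(U,V),\tag{6}$$
where
$$R(U,V):=\operatorname{Tr}(N^\top UNV)-\|U^\star NV^\star\|_{\mathsf F}^2=Q(A,V^\star)+Q(U^\star,B)+Q(A,B).$$

The first lemma controls these matrices by the misplaced mass. Estimates of this kind are standard for the one-sided SDP (Fei & Chen, 2018; Giraud & Verzelen, 2019).

**Lemma 1.** *For $U\in\mathbb S_U$, we have $0\preceq S\preceq I$, $\operatorname{Tr}S\le\min(K_R,s/n_{\min})$, and $|A|_1,|S|_1\le(7+\beta)s$. The absolute row sums of $A$ and $S$ are at most $2$ and $4$, respectively. The analogous bounds hold for $B$ and $T$.*

*Proof.* We have
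$$\operatorname{Tr}S=K_R-\operatorname{Tr}(UU^\star)=\sum_k\frac1{n_k}\sum_{i\text{ in cluster }k}\ \sum_{i'\not\sim i}U_{ii'},$$
which gives the trace bound. The row-sum bounds hold because $U$ and $U^\star$ are stochastic.

Row $i$ of $AU^\star=(U-I)U^\star$ is $\sum_{i'\not\sim i}U_{ii'}(U^\star_{i'\cdot}-U^\star_{i\cdot})$. Hence $|AU^\star|_1=|U^\star A|_1\le2s$, and $|\rho(A)|_1\le6s$.

Outside the diagonal blocks, $A$ has absolute mass $s$. Inside them, $|S_{ii'}|\le\sqrt{S_{ii}S_{i'i'}}$ shows that $S$ has absolute mass at most $n_{\max}\operatorname{Tr}S\le\beta s$. Both $|\cdot|_1$ bounds now follow from $A-S=\rho(A)$. □

By (2) and Lemma 1, $L$ vanishes only at $(U^\star,V^\star)$ when $\Delta_r,\Delta_c>0$. So (4) implies tightness.

We will write feasible matrices as averages of matrices with short descriptions, as in Maurey's empirical method (Pisier, 1981). In these averages $N$ is held fixed, and $\mathbb E$ refers only to the auxiliary randomness.

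A *signed matching* is a matrix $\Pi$ with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and column. Its *size* is $|\Pi|_1=\|\Pi\|_{\mathsf F}^2$, and $\|\Pi\|\le1$. Suppose that the absolute row and column sums of $Z$ are at most one. Birkhoff's theorem for doubly substochastic matrices, applied to $(|Z_{ii'}|)$, gives a random signed matching with
$$\mathbb E\Pi=Z,\qquad \mathbb E|\Pi|_1=|Z|_1.\tag{7}$$

**Lemma 2.** *Let $(\mathcal F_a)_{a\ge0}$ and $(\mathcal G_b)_{b\ge0}$ be deterministic sets of $n\times n$ and $m\times m$ matrices, with $|\mathcal F_a|\le e^{C_0a\ell}$ and $|\mathcal G_b|\le e^{C_0b\ell}$. With probability at least $1-C(n+m)^{-5}$, all $Z\in\mathcal F_a$ and $Z'\in\mathcal G_b$ with $a+b\ge1$ satisfy*
$$|Q(Z,Z')|\le C_1\Big(\sqrt{(a+b)\ell}\,\|Z\|_{\mathsf F}\|Z'\|_{\mathsf F}+(a+b)\ell\,\|Z\|\|Z'\|\Big),$$
*where $C_1$ depends only on $C_0$.*

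*Proof.* Apply (T1) with $u=(C_0+5)(a+b)\ell$ and take a union bound. □

In every application, $a=b=0$ forces $Z=0$ or $Z'=0$, so the bound also holds in that case.

**Lemma 3.** *Without any balance assumption, with probability at least $1-C(n+m)^{-2}$, all $U\in\mathbb S_U$ and $V\in\mathbb S_V$ satisfy*
$$|\langle N,UMV-M\rangle|\le C\sqrt{(s+t)\,\ell\,L(U,V)}.$$

*Proof.* For permutations $\pi,\pi'$, let $M^{\pi\pi'}_{ij}:=M_{\pi(i)\pi'(j)}$. Let $a$ count the rows with $\pi(i)\not\sim i$, and let $b$ count the columns with $\pi'(j)\not\sim j$. The matrix $M^{\pi\pi'}$ is determined by these indices and their new clusters. Given $(a,b)$, it therefore takes at most $e^{2(a+b)\ell}$ values. A Gaussian union bound gives, with the stated probability,
$$|\langle N,M^{\pi\pi'}-M\rangle|\le C\sqrt{(a+b)\ell}\,\|M^{\pi\pi'}-M\|_{\mathsf F}\quad\text{for all }\pi,\pi'.$$

By Birkhoff's theorem, we can choose independent random $\pi,\pi'$ whose permutation matrices have means $U$ and $V$. Then $\mathbb EM^{\pi\pi'}=UMV$ and $\mathbb E(a+b)=s+t$. The triangle inequality gives $\mathbb E\|M^{\pi\pi'}-M\|_{\mathsf F}^2\le4L_r+4L_c\le8L$. Averaging and applying Cauchy–Schwarz proves the lemma. □

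Theorems 1 and 3 now reduce to a uniform bound of the form
$$|R(U,V)|\le C(\tau_rs+\tau_ct),\qquad\text{where }\tau_r,\tau_c\ge\ell.\tag{8}$$
Indeed, suppose that $\Delta_r^2\ge C_*\tau_r$ and $\Delta_c^2\ge C_*\tau_c$. By (2), Lemma 3 and (8), the two noise terms in (6) total at most $C(C_*^{-1/2}+C_*^{-1})L$ in absolute value. For a large constant $C_*$ this is at most $L/9$, which is (4).

## B Proof of Theorem 1

Put $\tau:=\sqrt{K\ell}+\ell$. We prove (8) on $\mathbb S_U\times\mathbb S_V$ with $\tau_r=\tau_c=\tau$. After transposing if necessary, assume that $n\ge m$.

For an integer $1\le w\le n+m$, let
$$\mathcal T_w:=\{P'VP':V\in\mathbb S_V,\ t\le w\}.$$
The key fact is that the operator-norm entropy of this set has a bound that does not depend on $K$.

**Lemma 4.** *For $(n+m)^{-1}\le\theta\le1$, the set $\mathcal T_w$ has a partition into at most $\exp(Cw\ell/\theta^2)$ cells of operator-norm diameter at most $\theta$.*

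*Proof.* The matrix $B$ is symmetric with zero row sums, so
$$-B=\sum_{j<j'}B_{jj'}(e_j-e_{j'})(e_j-e_{j'})^\top .$$
Splitting the sum by the sign of $B_{jj'}$ writes $B$ as a difference of two graph Laplacians. Each graph has weighted degrees at most one, so each Laplacian has norm at most $2$. By Lemma 1, each has trace at most $Cw$.

By (T2), each Laplacian is within $\theta/8$ of a Laplacian with at most $Cw/\theta^2$ edges. The latter has norm at most $3$, so its weights are at most $3$. Rounding these weights down to multiples of $\theta/(16m)$ changes it by at most $\theta/8$ in norm.

Thus $B$ is within $\theta/2$ of one of $\exp(Cw\ell/\theta^2)$ fixed matrices. The lemma follows because $T=P'BP'$ and $\|P'\|\le1$. □

By bilinearity,
$$R=Q(A,V^\star)+Q(U^\star,B)+Q(\rho(A),B)+Q(S,\rho'(B))+Q(S,T).\tag{9}$$

**Step 1: the first four terms.** For a signed matching $\Pi$, the matrix $\rho(\Pi)$ has rank at most $2K$ and norm at most $2$. Hence $\|\rho(\Pi)\|_{\mathsf F}\le3\sqrt K$. There are at most $(2n^2)^a$ signed matchings of size $a$.

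By Lemma 2, for all signed matchings $\Pi,\Pi'$ of sizes $a,b$, each of
$$|Q(\Pi,V^\star)|,\qquad|Q(U^\star,\Pi')|,\qquad|Q(\rho(\Pi),\Pi')|,\qquad|Q(\Pi,\rho'(\Pi'))|$$
is at most $C\tau(a+b)$. Represent $A/2$, $S/4$ and $B/2$ by independent matchings as in (7), and average. By Lemma 1, the first four terms of (9) are at most $C\tau(s+t)$ in absolute value.

**Step 2: a chain for $T$.** We work on the event that $|N|_\infty^2\le C\ell$ and $\|N\|^2\le Cn$. If $s+t\le1$, then
$$|Q(S,T)|\le|S|_1|T|_1(|N|_\infty^2+1)\le C\ell(s+t),$$
and we are done. Otherwise let $w:=\lceil s+t\rceil\le2(s+t)$, so that $T\in\mathcal T_w$.

The set $\mathcal T_w$ lies in an $|\cdot|_1$-ball of radius $Cw$, so its Gaussian width is at most $Cw\sqrt\ell$. Take the partitions $\mathcal P_k$ given by (T3) for the Frobenius norm. Let $k_0:=\lceil\log_2(w\ell)\rceil$, and let $J\ge0$ be the least integer with $2^J\ge\sqrt{K/\ell}$.

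For $0\le j\le J$, intersect $\mathcal P_{k_0+2j}$ with the partition of Lemma 4 at $\theta=2^{-j}$. This gives at most $\exp(C4^jw\ell)$ cells. Fix a representative in each nonempty cell, and let $T_j\in\mathcal T_w$ represent the cell of $T$. Put $D_0:=T_0$ and $D_j:=T_j-T_{j-1}$ for $j\ge1$.

Each $D_j$ ranges over a deterministic set of at most $\exp(C4^jw\ell)$ matrices, and
$$\|D_j\|\le3\cdot2^{-j},\qquad\|D_j\|_{\mathsf F}^2\le6K2^{-j},\qquad\sum_{j=0}^J2^j\|D_j\|_{\mathsf F}\le C\sqrt w.\tag{10}$$
The first bound follows from $\|T-T_j\|\le2^{-j}$ and $\|T_0\|\le1$. The second follows from the first, because $D_j$ has nuclear norm at most $2K$. For the third, note that $\|D_0\|_{\mathsf F}^2\le\operatorname{Tr}T_0\le w$, and that $\|D_j\|_{\mathsf F}\le2d_{k_0+2j-2}(T)$ for $j\ge1$. By (T3), the terms with $j\ge1$ sum to at most $C2^{-k_0/2}w\sqrt\ell\le C\sqrt w$.

**Step 3: sampling $S$ at each scale.** Fix $j$ and put $q:=4^j$. Let $\bar\Pi$ be the average of $q$ independent signed matchings that represent $S/4$ as in (7). Let $a$ be the sum of their sizes. Then $\|\bar\Pi\|\le1$, $\mathbb Ea\le Cqw$, and
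$$\mathbb E\|\bar\Pi\|_{\mathsf F}^2\le\|S/4\|_{\mathsf F}^2+\frac{|S/4|_1}q\le K+\frac{Cw}q .$$

Whatever $S$ is, $q\bar\Pi$ is a sum of $a$ signed matrix units. So for given $a$, the matrix $\bar\Pi$ lies in a deterministic set $\mathcal F_a$ of size at most $(2n^2)^a$. Apply Lemma 2 with these sets, with $\mathcal G_{qw}$ the set of possible values of $D_j$, and with all other $\mathcal G_b$ empty. Averaging over $\bar\Pi$ and using Cauchy–Schwarz,
$$\begin{aligned}|Q(S,D_j)|&\le C\Big(\sqrt{qw\ell}\,\sqrt{K+w/q}\;\|D_j\|_{\mathsf F}+qw\ell\,\|D_j\|\Big)\\&\le C\Big(\sqrt{Kw\ell}\;2^j\|D_j\|_{\mathsf F}+w\sqrt{K\ell}\;2^{-j/2}+w\ell\,2^j\Big).\end{aligned}$$
By (10) and $2^J\le\max(1,2\sqrt{K/\ell})$, summing over $j$ gives $|Q(S,T_J)|\le C\tau w$.

**Step 4: the remainder.** We have $S\succeq0$, $\operatorname{Tr}S\le\beta Ks/n$ and $m\le n$. Therefore
$$|Q(S,T-T_J)|\le\operatorname{Tr}S\cdot\|T-T_J\|\cdot(\|N\|^2+m)\le CKs\,2^{-J}\le Cs\sqrt{K\ell}.$$

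Together these steps prove (8). Lemma 2 was used four times in Step 1 and once for each pair $(w,j)$, so at most $C(n+m)^2$ times in all. The total failure probability is at most $C(n+m)^{-2}$. □

## C Proof of Theorem 2

We build a feasible matrix out of the noise, in the spirit of SDP lower bounds for sparse PCA (Krauthgamer et al., 2015). All estimates below hold with probability tending to one.

The matrix $G:=NV^\star N^\top$ is the Gram matrix of independent vectors $g_i\sim\mathcal N(0,I_K)$. Put $H:=G-KI$. Standard tail bounds give
$$\max_i|H_{ii}|\le C\sqrt{K\log n},\qquad\max_{i,i'}|\langle N_{i\cdot},M_{i'\cdot}-M_{i\cdot}\rangle|\le3\bar\Delta_r\sqrt{\log n}.$$
The variables $\langle U^\star,H\rangle$ and $\operatorname{Tr}H$ are centered, with variances $2K^2$ and $2nK$. Both are therefore $o(n\sqrt K)$. By (6), every $U\in\mathbb S_U$ satisfies
$$F(U,V^\star)-F(U^\star,V^\star)\ge\langle U,H\rangle-n\big(\tfrac12\bar\Delta_r^2+6\bar\Delta_r\sqrt{\log n}\big)-o(n\sqrt K).\tag{11}$$

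It suffices to find $c_0>0$ and a matrix $W$ with
$$W\succeq0,\qquad W\ge0,\qquad W\mathbf 1\le\tfrac12\mathbf 1,\qquad\operatorname{Tr}W\le K-1,\qquad\langle W,H\rangle\ge c_0nh.\tag{12}$$
To see this, put $d:=\mathbf 1-W\mathbf 1$ and $W':=W+dd^\top/(\mathbf 1^\top d)$. The matrix $W'$ is nonnegative and positive semidefinite, with unit row sums. The added term has trace at most one. Hence $\operatorname{Tr}W'\le K$, and $\langle W',H\rangle\ge\langle W,H\rangle-K$ because $H\succeq-KI$.

Since $K\le n/2$, some $\theta\in[0,\frac12]$ gives $U:=(1-\theta)W'+\theta I$ trace $K$. This $U$ lies in $\mathbb S_U$, and $\langle U,H\rangle\ge c_0nh/2-o(n\sqrt K)$. As $\log n\le h$, inequality (11) proves the theorem for a small enough $c$.

**Case (a).** Take
$$W_{ii'}:=\frac1{4n}\Big(1+\frac{G_{ii'}}{2\sqrt K}\Big)^2.$$
This matrix is nonnegative, and it is positive semidefinite by the Schur product theorem. Uniformly in $i$, we have $W_{ii}=(1+o(1))K/(16n)$, which gives the trace bound.

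Given $g_i$, the variables $x_{i'}:=G_{ii'}/\sqrt K$ for $i'\ne i$ are independent centered Gaussians of variance $1+o(1)$. By a fourth-moment bound, the average of a fixed polynomial of them deviates from its mean by more than $n^{-1/8}$ with probability $O(n^{-3/2})$. So, uniformly in $i$,
$$\frac1n\sum_{i'\ne i}\Big(1+\frac{x_{i'}}2\Big)^2=\frac54+o(1),\qquad\frac1n\sum_{i'\ne i}\Big(1+\frac{x_{i'}}2\Big)^2x_{i'}=1+o(1).$$
Thus the row sums of $W$ are at most $\frac5{16}+\frac1{32}+o(1)\le\frac12$. The off-diagonal entries contribute $(\frac14+o(1))n\sqrt K$ to $\langle W,H\rangle$.

For the diagonal, let $w_0:=(1+\sqrt K/2)^2/(4n)\le1$. The difference $W_{ii}-w_0$ has the sign of $H_{ii}$. Hence $\sum_iW_{ii}H_{ii}\ge w_0\operatorname{Tr}H\ge-o(n\sqrt K)$, and (12) follows.

**Case (b).** Let $b:=\lfloor K/2\rfloor$ and $\eta:=n^{-\delta}$. Since $\delta<1/3$, we have $\eta\sqrt b\gtrsim n^{1/6}$. Let $\xi$ be the upper $\eta$-quantile of $\mathcal N(0,1)$, so that $\xi=(1+o(1))\sqrt{2\delta\log n}$.

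Choose $\lfloor n/(2b)\rfloor$ pairs $(\mathcal I,\mathcal I')$ of sets of $b$ rows, with all the sets disjoint. The estimates for one pair below fail with superpolynomially small probability, so they hold for all pairs together.

For one pair, apply Gram–Schmidt to $(g_i)_{i\in\mathcal I}$ to obtain orthonormal vectors $f_i$. Each $\langle g_i,f_i\rangle^2$ is chi-squared with at least $K/2$ degrees of freedom, so $\langle g_i,f_i\rangle\ge\sqrt K/2$. Define
$$Z_{ii'}:=\mathbb 1\{\langle f_i,g_{i'}\rangle\ge\xi\},\qquad i\in\mathcal I,\ i'\in\mathcal I'.$$
Given $(g_i)_{i\in\mathcal I}$, these entries are independent Bernoulli$(\eta)$ variables. Hence the row and column sums of $Z$ are at most $2\eta b$, and
$$\|Z-\eta\mathbf 1\mathbf 1^\top\|\le\nu:=C\sqrt b=o(\eta b).$$

On each $\mathcal I\cup\mathcal I'$, set
$$W:=\frac1{8\eta b}\begin{bmatrix}\eta\mathbf 1\mathbf 1^\top+\nu I&Z\\Z^\top&\eta\mathbf 1\mathbf 1^\top+\nu I\end{bmatrix},$$
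and let $W$ vanish elsewhere. It is nonnegative, and it is positive semidefinite by the choice of $\nu$. Its row sums are at most $1/2$. Its trace is $O(n^{1+\delta}/\sqrt K)=O(Kn^{-\delta/2})$.

For fixed $i\in\mathcal I$, the terms $Z_{ii'}\langle g_i,g_{i'}\rangle$ are conditionally independent. They have mean at least $\eta\xi\sqrt K/2$ and sub-Gaussian norm $O(\sqrt K)$. Their sum is thus at least $b\eta\xi\sqrt K/4$, except with probability $e^{-c\eta^2b}$. So the two off-diagonal blocks contribute at least $b\xi\sqrt K/16$ to $\langle W,H\rangle$.

The terms $\eta\mathbf 1\mathbf 1^\top$ contribute at least $-K/4$, since $H\succeq-KI$. The terms $\nu I$ contribute at least $-o(b\sqrt{K\log n})$. Summing over the at least $n/(4b)$ pairs gives (12). □

## D Proofs of Theorem 3 and Corollary 1

Put $\kappa:=n_{\min}$ and $\kappa':=m_{\min}$. A nonnegative factorization lets us represent $S$ at a single scale, so no chain is needed.

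**Lemma 5.** *There are deterministic sets $\mathcal F_a$ with $|\mathcal F_a|\le e^{Ca\ell}$, whose members satisfy $\|Z\|\le C$ and $\|Z\|_{\mathsf F}^2\le Ca/\kappa$, with the following property. For every $r_U$ and every $U\in\mathbb D_U$, each of $\rho(A)$ and $S$ is a limit of means $\mathbb EZ$, where $a$ is random, $Z\in\mathcal F_a$, and $\mathbb Ea\le Cs$.*

*Proof.* Let $\mathcal V:=\{v\in\kappa^{-1/2}\mathbb Z^n:|v|_1\le\sqrt\kappa\}$, a set of at most $(2n+1)^\kappa$ vectors. Let $\mathcal F_a$ contain the following matrices:

- the matrices $2\rho(\Pi)$, where $\Pi$ is a signed matching of size $a$;
- if $\kappa$ divides $a$, the sums $\sum_{h=1}^{a/\kappa}v_hv_h'^\top$ with $v_h,v_h'\in\mathcal V$ whose operator norm is at most $64$.

The cardinality and operator-norm bounds are immediate. For the first kind, the Frobenius bound follows from $\|\Pi U^\star\|_{\mathsf F}^2\le a/\kappa$ and $\|U^\star\Pi\|_{\mathsf F}^2\le a/\kappa$. For the second kind, it follows because the rank is at most $a/\kappa$. Applying (7) to $A/2$ represents $\rho(A)$. It remains to represent $S$.

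*Step 1: the factors are nearly sparse.* Write $U=\sum_ry_ry_r^\top$ with $y_r\ge0$. Put $x_r:=Py_r$, so that $S=\sum_rx_rx_r^\top$. We claim that
$$\sum_r|x_r|_1^2\le(2\beta+8)s,\qquad\sum_r|x_{ri}|\,|x_r|_1\le4\quad\text{for every }i.\tag{13}$$

Let $y_r$ have mass $\mu_k$ on cluster $k$. Put $\mu:=\sum_k\mu_k$ and $\mu_*:=\max_k\mu_k$. The contribution of $y_r$ to $s$ is
$$\mu^2-\sum_k\mu_k^2\ge\mu(\mu-\mu_*)\ge(\mu-\mu_*)^2.$$
Treating the heaviest cluster separately gives $|x_r|_1\le\sqrt{n_{\max}}\,\|x_r\|_2+2(\mu-\mu_*)$. Squaring, summing over $r$ and using $n_{\max}\operatorname{Tr}S\le\beta s$ proves the first claim.

For the second, the absolute entries of $x_r$ are bounded by the entries of $(I+U^\star)y_r$. The claim follows because $(I+U^\star)U(I+U^\star)$ has row sums $4$.

*Step 2: unbiased rounding.* Discard the $x_r$ that vanish. Put
$$\omega_r:=\max\big(\|x_r\|_2^2,\ |x_r|_1^2/\kappa\big),\qquad u_r:=x_r/\sqrt{\omega_r}.$$
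Then $\|u_r\|_2\le1$, $|u_r|_1\le\sqrt\kappa$ and $\sqrt{\omega_r}\le|x_r|_1$. By Lemma 1 and (13), $\sum_r\omega_r\le Cs/\kappa$.

Lay half-open intervals of lengths $\sqrt\kappa\,|u_{ri}|$ end to end. Count the points of a uniformly shifted integer lattice in each interval. Multiply the $i$-th count by $\operatorname{sign}(u_{ri})/\sqrt\kappa$, and call the resulting vector $v_r$.

The total count is at most $\kappa$, so $v_r\in\mathcal V$. Each count has the length of its interval as its mean, and differs from that length by less than one. The same holds for the total count. Hence
$$\mathbb Ev_r=u_r,\qquad\mathbb E|v_{ri}|=|u_{ri}|,\qquad\|v_r\|_2\le2,\qquad|v_r|_1\le|u_r|_1+1.$$
By (13), the $i$-th absolute row sum of $\sum_r\omega_r\mathbb E\,v_rv_r^\top$ is at most
$$\sum_r|x_{ri}|\big(|x_r|_1+\sqrt{\omega_r}\big)\le8.$$
So this symmetric matrix has norm at most $8$.

Let $v_r'$ be an independent copy of $v_r$. Then $S=\sum_r\omega_r\mathbb E\,v_rv_r'^\top$. List the finitely many outcomes, over all $r$, as pairs $(v_h,v_h')$ with weights $\gamma_h$, and put $z_h:=(v_h,v_h')\in\mathbb R^{2n}$. Since $z_hz_h^\top\preceq2\operatorname{diag}(v_hv_h^\top,v_h'v_h'^\top)$, we obtain
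$$S=\sum_h\gamma_hv_hv_h'^\top,\qquad\sum_h\gamma_h\le\frac{Cs}\kappa,\qquad\sum_h\gamma_hz_hz_h^\top\preceq16I,\qquad\|z_h\|_2^2\le8.$$

*Step 3: paving.* For a large integer $q$, take $\lfloor q\gamma_h\rfloor$ copies of $z_h/(4\sqrt q)$ for each $h$. By (T4), these vectors split into $q$ groups, each with $\|\sum z_hz_h^\top\|\le64$.

Choose a group uniformly at random. Let $Z$ be the sum of $v_hv_h'^\top$ over the group, and let $a$ be $\kappa$ times its number of members. The matrix $Z$ is a block of $\sum z_hz_h^\top$, so $\|Z\|\le64$ and $Z\in\mathcal F_a$. Moreover, $\mathbb Ea\le\kappa\sum_h\gamma_h\le Cs$, and $\mathbb EZ\to S$ as $q\to\infty$. □

*Proof of Theorem 3.* Put $\tau_r:=\ell+\sqrt{K_RK_C\ell/n}$ and $\tau_c:=\ell+\sqrt{K_RK_C\ell/m}$. Let $\mathcal G_b$ be the sets of Lemma 5 for the columns. By Lemma 2, all $Z\in\mathcal F_a$ and $Z'\in\mathcal G_b$ satisfy
$$|Q(Z,V^\star)|\le Ca\big(\sqrt{K_C\ell/\kappa}+\ell\big),\qquad|Q(U^\star,Z')|\le Cb\big(\sqrt{K_R\ell/\kappa'}+\ell\big),$$
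$$|Q(Z,Z')|\le C\big(a\sqrt b+b\sqrt a\big)\sqrt{\ell/(\kappa\kappa')}+C(a+b)\ell.$$

Average these bounds over independent representations of the two parts of $A$ and the two parts of $B$, and pass to the limit. We have $\mathbb Ea\le Cs$ and $\mathbb Eb\le Ct$. Jensen's inequality gives $\mathbb E\sqrt b\le C\sqrt m\le C\sqrt{K_C\kappa'}$, and likewise $\mathbb E\sqrt a\le C\sqrt{K_R\kappa}$. Finally, $1/\kappa\le\beta K_R/n$ and $1/\kappa'\le\beta K_C/m$. This proves (8), on an event that does not depend on $r_U$ or $r_V$. □

*Proof of Corollary 1.* Let $\Psi$ denote the relevant expression after the brace. The proofs of (8) do not involve $M$. We may therefore apply them to fixed reference partitions into $K_R$ and $K_C$ clusters whose sizes differ by at most one.

For these partitions, the squared norm of the projected noise is chi-squared with $K_RK_C$ degrees of freedom. It is at most $C(K_RK_C+\ell)$ with the required probability. Since $s\le n$ and $t\le m$, we get
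$$\operatorname{Tr}(N^\top UNV)\le C\Psi\qquad\text{for all feasible }U,V.$$
For (3), this uses $\sqrt{K_RK_Cn\ell}\le K_RK_C+n\ell$ and its analogue for $m$.

Now return to the true partitions. At a maximizer, (6) and Lemma 3 give $L\le C\sqrt{\Psi L}+C\Psi$, so $L\le C\Psi$. The map $Z\mapsto UZV$ is a positive semidefinite contraction for the Frobenius inner product. Hence $\|UMV-M\|_{\mathsf F}^2\le L$ and $\|UNV\|_{\mathsf F}^2\le\operatorname{Tr}(N^\top UNV)$. The triangle inequality completes the proof. □

## E Proof of Theorem 4

**Contraction.** Expanding $I-U$ and $I-V$ as Laplacians gives
$$\begin{aligned}L_r+L_c-L&=\operatorname{Tr}\big(M^\top(I-U)M(I-V)\big)\\&=\tfrac14\sum_{i,i',j,j'}U_{ii'}V_{jj'}(M_{ij}-M_{ij'}-M_{i'j}+M_{i'j'})^2\le\frac{L_rL_c}\Gamma .\end{aligned}$$
Let $V$ be feasible with $L_c(V)\le\Gamma/2$, and let $U$ maximize $F(\cdot,V)$. The display gives $L(U,V)\ge L_c(V)+L_r(U)/2$. On the other hand, $F(U,V)\ge F(U^\star,V)$ and (4) give $L(U,V)\le\frac54L_c(V)$. Hence $L_r(U)\le L_c(V)/2$.

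The column step is symmetric. Induction proves the two contraction inequalities, and the same argument proves the claim for a feasible $V_0$.

**Termination.** By bilinearity, (4), Lemma 1 and (2),
$$\begin{aligned}F(U,V)-F(U^\star,V)&=F(U,V^\star)-F(U^\star,V^\star)+\operatorname{Tr}(X^\top AXB)\\&\le-\tfrac89L_r(U)+|X|_\infty^2|A|_1|B|_1\\&\le-L_r(U)\Big(\frac89-\frac{C|X|_\infty^2L_c(V)}{\Delta_r^2\Delta_c^2}\Big).\end{aligned}$$
Once $L_c(V)\le c\Delta_r^2\Delta_c^2/|X|_\infty^2$, the unique maximizer of $F(\cdot,V)$ is $U^\star$. By (4), all later iterates then equal $U^\star$ and $V^\star$. The loss starts at no more than $\|M\|_{\mathsf F}^2$ and halves at every step, which gives the bound on $p$.

**The start $V_0=I$.** With probability at least $1-2e^{-n}$, we have $\|NN^\top-mI\|\le C(n+\sqrt{nm})$. The matrix $A=U_1-U^\star$ has trace zero and nuclear norm at most $2K_R$. From $F(U_1,I)\ge F(U^\star,I)$ and Lemma 3 with $V=V^\star$,
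$$\begin{aligned}L_r(U_1)&\le2\langle N,U_1M-M\rangle+\langle A,NN^\top-mI\rangle\\&\le C\sqrt{n\ell\,L_r(U_1)}+CK_R(n+\sqrt{nm}).\end{aligned}$$
Thus $L_r(U_1)\le C\big(K_R(n+\sqrt{nm})+n\ell\big)$, which is at most $\Gamma/2$ under (5). □
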